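# Limits of a lower bound procedure for the Large Set Covering Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Galinier and Hertz bound the size of a minimum cover in the Large Set Covering Problem by a procedure that repeatedly extracts an element of minimum weight. The weights of the sets containing this element are then multiplied by a factor larger than the number $m$ of sets. The bound is non-decreasing in a parameter $q$. We study what can be gained by increasing $q$, when each minimization is exact and ties are broken arbitrarily. If $q=3$ gives the bound $p$, then the fractional optimum is at most $\sqrt{(p-1)m}+m^{1/3}$. For every fixed $p\ge2$, we construct instances whose integral and fractional optima are at least $\sqrt{(p-1)m}-m^{1/3}$. On these instances the bound either never exceeds $p$ or eventually reaches the optimum, and no algorithm can tell which. Whether the bound reaches the optimum is also undecidable for irreducible infeasible sets of constraints in the $k$-colouring problem, for every $k\ge2$. For $k=2$, where the optimum is the length of a shortest odd cycle, no computable choice of $q$ secures a fixed positive fraction of the limit of the bound.

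*Keywords:* Set covering; Lower bounds; Irreducible infeasible sets; $k$-colouring; Undecidability

## 1. Introduction

Let $E_1,\dots,E_m$ be sets with union $E$. A *cover* is a set $I$ of indices with $\bigcup_{r\in I}E_r=E$, and $\tau$ denotes the smallest size of a cover. In the Large Set Covering Problem (LSCP) of Galinier and Hertz [5], the sets are too large to be listed. They are accessed through a membership test and through a procedure MIN_WEIGHT which, given weights on the indices, finds an element for which the sets containing it have the least total weight.

The main example comes from a graph that is not $k$-colourable. The elements are the assignments of $k$ colours to its vertices, and $E_r$ consists of those in which edge $r$ is *conflicting*, that is, has both ends of the same colour. The minimal covers are then the irreducible infeasible sets (IISs) of constraints. For $k=2$ they are the odd cycles.

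Section 5 of [5] proposes a procedure, LOWER_BOUND_2, that computes a lower bound $L(q)$ on $\tau$. Since $L(q)$ is non-decreasing in $q$, Galinier and Hertz suggest choosing $q$ according to the time available. They prove that the bound is valid and give an example where it equals 5 while $\tau=7$. This leaves two questions: how good is the limit $L(\infty)$, and how large must $q$ be to approach it?

We recall the procedure in Section 2 and prove a guarantee for $L(3)$ in Section 3. Section 4 shows that, for each fixed value $p\ge2$ of the bound, no larger $q$ improves this guarantee asymptotically, and that it is undecidable whether a given instance does better. In Section 5 we transfer the undecidability, with an arbitrarily large constant gap, to the 2-colouring problem. The graphs used there become bipartite when one edge is deleted, so that $\tau$ is found by a shortest path computation and MIN_WEIGHT is a minimum cut computation. Section 6 treats $k\ge3$. Related work is discussed alongside the corresponding results.

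## 2. The procedure and its rounds

For $e\in E$, we call $\{r:e\in E_r\}$ a *conflict set*, and we write $\mathcal F$ for the family of all conflict sets. The covers are the sets of indices that meet every member of $\mathcal F$. Every non-empty family of non-empty subsets of $\{1,\dots,m\}$ arises in this way, by taking $E=\mathcal F$ and $E_r=\{F:r\in F\}$.

Let $\tau^*$ be the minimum of $\sum_r x_r$ over all $x\ge0$ with $\sum_{r\in F}x_r\ge1$ for every $F\in\mathcal F$. Given any number $M>m$, the procedure of [5] can be stated as follows.

**Procedure LOWER_BOUND_2**

*Input:* an instance with conflict sets $\mathcal F$; an integer $q\ge1$

*Output:* a lower bound on $\tau$

1. Start with $i=0$, $L=0$, and *load* $n(r)=0$ for every index $r$.
2. Use MIN_WEIGHT to select $F\in\mathcal F$ minimizing $\sum_{r\in F}M^{n(r)}$.
3. Add one to the load of every index in $F$.
4. If some load equals $q$, return $L$.
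5. Add one to $i$. Let $f$ be the least number of indices whose loads sum to at least $i$. Replace $L$ by $\max\{L,f\}$ and go to Step 2.

A *run* is an infinite sequence of selections obtained by ignoring Step 4. The values $L(q)$ and $L(\infty)=\max_qL(q)$ refer to a run. All our statements hold for every run and every $M>m$.

We divide a run into *rounds* $h=1,2,\dots$. During round $h$, an index is *saturated* if its load is $h$, *active* if its load is $h-1$, and *free* if its load is smaller. The *cost* of a set is infinite if it contains a saturated index, and is its number of active indices otherwise. A round ends when all conflict sets have infinite cost. Costs never decrease during a round.

**Property 1.**

(a) *Each selection of round $h$ has minimum cost, and no load exceeds $h$ during that round.*

(b) *$L(h+1)$ is at least the average number of selections in the first $h$ rounds. In particular, if all but finitely many rounds have $t$ selections, then $L(\infty)\ge t$.*

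(c) *If a set of $p$ indices meets every set selected in the first $q-1$ rounds, then $L(q)\le p$.*

(d) *$L(\infty)\le\lceil\tau^*\rceil\le\tau$.*

**Proof.** Suppose that no load exceeds $h$. Since $M>m$, a set of finite cost $c$ has weight in $[cM^{h-1},(c+1)M^{h-1})$, and this weight is less than $M^h$. A set of infinite cost has weight at least $M^h$. This gives (a) by induction, and shows that rounds are finite.

At the start of a round, every conflict set contains an active index. The procedure therefore stops at the first selection of round $q$. At the end of round $h$ we have $f\ge i/h$, which gives (b). The loads of the $p$ indices in (c) sum to at least $i$, so $f\le p$.

For (d), take an optimal $x$, for which $0\le x_r\le1$. Then $i\le\sum_rx_rn(r)$, and this is at most the sum of the $\lceil\tau^*\rceil$ largest loads. □

For illustration, arrange $m=t(t+1)$ indices in $t\ge2$ rows and $t+1$ columns. Take as conflict sets the rows, the first column, and the complement of the first column. Each round selects the first column and then its complement. Hence $L(\infty)=2$, while $\tau=\tau^*=t$.

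## 3. A guarantee after two rounds

**Property 2.** *If $L(3)=p$, then $\tau^*\le\sqrt{(p-1)m}+m^{1/3}$.*

**Proof.** By duality there are weights $\lambda_F\ge0$, of total $\tau^*$, with $\sum_{F\ni r}\lambda_F\le1$ for all $r$. In particular, $\sum_F\lambda_F|F|\le m$.

Consider a round. Let $b_j$ be the cost of its $j$th selection, which is also the number of indices that this selection saturates. Let $\mu_j$ be the total $\lambda$-weight of the sets whose cost becomes infinite at that moment. Then $\sum_j\mu_j=\tau^*$ and $\mu_j\le b_j$. Each set counted in $\mu_j$ had finite cost at least $b_j$ just before the selection, so it has at least $b_j$ indices. Therefore
$$\sum_j\mu_j^2\le\sum_j\mu_jb_j\le m.\tag{1}$$
By the Cauchy–Schwarz inequality, any $p-1$ or fewer of the $\mu_j$ sum to at most $\sqrt{(p-1)m}$.

Put $\eta=\tau^*-\sqrt{(p-1)m}$ and assume $\eta>0$. Every round then has at least $p$ selections. By Property 1(b), the first two rounds have exactly $p$, and in both of them every $\mu_j$ is at least $\eta$.

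By (1), the first round saturates at most $m/\eta$ indices. These are the active indices at the start of the second round. Averaging with the weights $\lambda_F$ shows that some conflict set then has cost at most $m/(\eta\tau^*)$. In the second round we thus have $\eta\le\mu_1\le b_1\le m/(\eta\tau^*)$. Hence $\eta^3\le\eta^2\tau^*\le m$. □

Inequality (1) is a fractional form of the analysis of greedy set packing by Halldórsson et al. [7]. The second round is what replaces $p$ by $p-1$. Since $\sqrt{p-1}\le p/2$, Properties 1(d) and 2 give
$$L(3)\le L(\infty)\le\left(\tfrac12\sqrt m+m^{1/3}+1\right)L(3).\tag{2}$$

## 4. Simulating a counter machine

A *machine* $\mathcal M$ has finitely many states, including a start state and a halting state, and two counters $c_1,c_2$ that are initially zero. Each non-halting state carries an instruction of one of two kinds:

- increment $c_j$ and move to a given state;
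- if $c_j=0$, move to a given state, and otherwise decrement $c_j$ and move to a second given state.

It is undecidable whether such a machine halts [9]. An instruction of the first kind gives one *transition*, and one of the second kind gives two. We add an initial transition $\delta_0$ leading to the start state, and write $\Delta$ for the set of all transitions.

### 4.1. The instance

The machine is represented by a set $W$ of $w$ indices, made of the following disjoint blocks:

- a block $X_s$ for each state $s$, of size 11 for the halting state and 3 otherwise;
- blocks $X_0,D_1,D_2$ of size 2, and a single index $u$;
- a block $Z=\{z_\delta:\delta\in\Delta\}$.

For a transition $\delta$ from $s$ to $s'$, define three subsets of $W$.

| Transition $\delta$ | $T_\delta$ | $P_\delta$ | $Q_\delta$ |
|---|---|---|---|
| initial | $X_0$ | $\emptyset$ | $X_{s'}$ |
| increment of $c_j$ | $X_s$ | $X_s$ | $X_{s'}\cup D_j$ |
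| branch $c_j=0$ | $X_s\cup\{u\}$ | $X_s$ | $X_{s'}$ |
| decrement of $c_j$ | $X_s\cup D_j$ | $X_s\cup D_j$ | $X_{s'}$ |

Fix integers $p\ge2$ and $a\ge pw$. Put $t=(p-1)a+1$ and $\kappa=a+|\Delta|$. The indices of the instance are partitioned into *rows* $R_1,\dots,R_t$. Row $R_1$ contains $W$ and has $\kappa+10$ indices. The other rows have $a+w+1$ indices each, and are divided into $p-1$ groups of $a$ rows.

The indices outside $W$ are also partitioned into *columns* $C_1,\dots,C_p$. For $j<p$, column $C_j$ takes one index from each row of group $j$. It also takes one index of $R_1$ if $j=1$, and $w$ indices of $R_1$ if $1<j<p$. Column $C_p$ takes all remaining indices outside $W$. Since $a\ge pw$, this is possible, and every column meets $R_1$.

The family $\mathcal F$ consists of the rows, the columns $C_2,\dots,C_{p-1}$, and, for every $\delta\in\Delta$, the two sets
$$A_\delta=C_1\cup(Z-\{z_\delta\})\cup T_\delta,\qquad B_\delta=C_p\cup\Big(\big((W-A_\delta)\cup P_\delta\big)-Q_\delta\Big).$$

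The rows are disjoint, so $\tau^*\ge t$. We obtain a cover by taking an index of $R_1\cap C_p$ and, from each other row, its index outside $C_p$. Hence $\tau=\tau^*=t$.

### 4.2. The rounds

The *lag* of index $r$ at the start of round $h$ is $h-1-n(r)$. We say that the lags *encode* the configuration $(s,c_1,c_2)$ if they equal 1 on $X_s$, $c_j$ on $D_j$ for $j=1,2$, and 0 elsewhere.

**Property 3.** *Consider a round in which every selection has minimum cost.*

(a) *Suppose that it is the first round, or that its lags encode a non-halting configuration. Let $\delta$ be $\delta_0$ in the first case, and the transition taken by $\mathcal M$ in the second. The round selects $A_\delta$, then $C_2,\dots,C_{p-1}$ in some order, and finally $B_\delta$. The lags of the next round encode the configuration reached by $\delta$.*

(b) *If its lags encode a halting configuration, the round selects the $t$ rows, and the next round has the same lags.*

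**Proof.** In all cases the columns and $Z$ are active at the start. Thus $A_\gamma$ costs $\kappa$ plus the number of active indices in $T_\gamma$. The columns $C_2,\dots,C_{p-1}$ cost $a+w>\kappa+10$. The rows other than $R_1$ cost $a+w+1$, and each $B_\gamma$ costs at least $|C_p|>a+w+1$.

(a) The set $A_{\delta_0}$ costs $\kappa+2$. In the first round, all other $A_\gamma$ cost at least $\kappa+3$. In a round encoding state $s$, the same lower bound holds for transitions leaving other states. For transitions leaving $s$, the cost is

- $\kappa$ for an increment;
- $\kappa+1$ for a branch $c_j=0$;
- $\kappa$ for a decrement if $c_j>0$, and $\kappa+2$ if $c_j=0$.

Row $R_1$ has at most seven free indices, so it costs at least $\kappa+3$. Hence $A_\delta$ is the unique cheapest set.

Its selection saturates $C_1$ and $Z-\{z_\delta\}$. This excludes all $A_\gamma$, all $B_\gamma$ with $\gamma\ne\delta$, row $R_1$, and the rows of group 1. The columns $C_2,\dots,C_{p-1}$ are selected next, and they exclude the remaining rows. The set $B_\delta$ meets the previous selections only in $P_\delta$, whose indices were free at the start and have been raised once. It therefore has finite cost, and its selection ends the round.

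The indices of $P_\delta-Q_\delta$ have been raised twice, those of $Q_\delta-P_\delta$ not at all, and all others once. By the table, the new lags encode the new configuration.

(b) Row $R_1$ now has at least 11 free indices. It costs less than $\kappa$ and is selected first. This saturates an index in every column, so only the other rows keep a finite cost. They are all selected, and every index is raised exactly once. □

**Property 4.** *Given $p\ge2$ and a machine $\mathcal M$, one can construct instances, with $m$ arbitrarily large, such that*
$$\tau=\tau^*\ge\sqrt{(p-1)m}-m^{1/3}$$
*and the following hold.*

(a) *$L(q)\le p$ whenever $\mathcal M$ is still running after $q$ instructions.*

(b) *$L(\infty)=\tau$ if $\mathcal M$ halts.*

**Proof.** We have $m=(p-1)a(a+w+1)+\kappa+10$. Hence $\sqrt{(p-1)m}-t$ stays bounded as $a$ grows, and we can compute an arbitrarily large $a$ for which the inequality holds. Until $\mathcal M$ halts, every selected set contains a column. Applying Property 1(c) to one index from each column gives (a). Once $\mathcal M$ has halted, every round has $t$ selections, so Properties 1(b) and 1(d) give (b). □

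A machine that never halts shows that, for each fixed $p\ge2$, the main term in Property 2 is best possible even when $L(3)$ is replaced by $L(\infty)$.

Taking $p=2$ also shows that (2) is asymptotically optimal among all algorithms. Fix $0<\varepsilon<1/2$. Suppose that an algorithm, given an explicit family $\mathcal F$ with $m$ large, returns a number $\ell$ with
$$\ell\le L(\infty)\le(\tfrac12-\varepsilon)\sqrt m\,\ell .$$
On the large instances of Property 4, we would have $\ell>2$ exactly when $\mathcal M$ halts. No such algorithm exists, whatever its running time.

The idea of making an iterative method carry out a computation is not new. Disser and Skutella [3] used it for the simplex algorithm. Closer to our setting, Andrade et al. [1] proved that the replicator dynamics, the continuous-time form of multiplicative weights, is Turing complete on matrix games. Hirota [8] obtained a non-computable probability of convergence for simultaneous multiplicative weights with a fixed step. These two results concern other dynamics, on payoff matrices built for the purpose. We show next that, for LOWER_BOUND_2, the cuts of an unweighted graph are already enough.

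## 5. The 2-colouring problem

In a graph, the edges of any auxiliary gadget are indices like all the others. If they are never conflicting, their weights become negligible and the gadget stops working. We therefore build a graph in which every auxiliary edge is conflicting exactly once per round.

In a graph with a source and a sink, a *cut* is the set of edges leaving a vertex set $S$ that contains the source but not the sink. We call $S$ its *shore*.

### 5.1. A switch

For even $\ell\ge2$, the *switch* $H_\ell$ has a source $\alpha$, a sink $\beta$, and vertices $x_i,y_i$ for $1\le i\le\ell-1$. It has two kinds of edges.

- The *crossed* edges are $\alpha y_1$, $x_{\ell-1}\beta$, and $x_{i-1}y_i$, $y_{i-1}x_i$ for $2\le i\le\ell-1$. There are $2\ell-2$ of them, each of capacity 1.
- The *straight* edges are $\alpha x_1$, of capacity $2\ell-3$, the edge $y_{\ell-1}\beta$, of capacity $2\ell$, and the *rail* edges $x_{i-1}x_i$, $y_{i-1}y_i$, of capacity $2\ell+3i$, for $2\le i\le\ell-1$.

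Suppose that we repeatedly choose a cut of least capacity among those disjoint from the cuts already chosen.

**Property 5.** *There are exactly two choices for the first cut, and each determines all later choices uniquely. In both cases the chosen cuts partition the edges.*

(a) *If the first shore is $\{\alpha,x_1,\dots,x_{\ell-1}\}$, there are two cuts, and both separate $x_1$ from $y_1$.*

(b) *If the first shore is $\{\alpha\}$, there are $\ell$ cuts, and none separates $x_1$ from $y_1$.*

**Proof.** These two shores give capacity $2\ell-2$. Every other cut contains a straight edge different from $\alpha x_1$, and so has capacity at least $2\ell$.

In case (a), the first cut consists of all crossed edges. They form the two paths $\alpha y_1x_2\cdots y_{\ell-1}$ and $x_1y_2\cdots x_{\ell-1}\beta$. The only cut disjoint from them separates these paths, and it consists of all straight edges.

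In case (b), every later shore contains $x_1$ and $y_1$. The two edges at $\beta$ form a cut of capacity $2\ell+1$. Every other available cut contains a rail edge, so this cut comes second.

For $i=2,\dots,\ell-1$, the next shore is then $\{\alpha\}\cup\{x_j,y_j:j<i\}$. Indeed, by induction, every available shore contains this set and excludes $x_{\ell-1}$ and $y_{\ell-1}$. Its cut thus contains an edge of capacity at least $2\ell+3i$ on each rail. The stated shore has capacity $2(2\ell+3i)+2$, while any other choice of rail edges already has capacity at least $2(2\ell+3i)+3$. □

### 5.2. Scanning the conflict sets

Let $\mathcal F$ be the instance of Section 4.1 with $p=3$ and $a=3w$, and let $m$ be its number of indices. List all pairs $(F,\theta)$ with $F\in\mathcal F$ and $\theta\in\{0,\dots,m\}$, in non-decreasing order of $\theta$, as
$$(F_1,\theta_1),\dots,(F_J,\theta_J).$$
A *scan* examines these pairs in order. Pair $j$ *fires* if the current cost of $F_j$ is at most $\theta_j$, in which case $F_j$ is selected and its loads are raised.

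**Property 6.** *Starting from zero loads, the $h$th scan, with costs defined as in round $h$, is a complete round in which every selection has minimum cost. When $(F,\theta)$ fires, the cost of $F$ is exactly $\theta$.*

**Proof.** By induction and Property 3, all column indices are active at the start of the scan. Every conflict set contains such an index, so a set has infinite cost once it has been selected.

When a pair $(F,\theta)$ with $\theta\ge1$ is reached, every set has been examined with threshold $\theta-1$. Either it was selected or its cost exceeded $\theta-1$. All costs are therefore at least $\theta$, and this is trivially true for $\theta=0$. The same argument shows that all costs are infinite at the end of the scan. □

Let $j^*$ be the position of the pair $(C_2,|C_2|)$. By Properties 3 and 6, this pair fires in every scan until $\mathcal M$ halts, and in no scan afterwards.

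### 5.3. The graph

Choose an even $\ell\ge2$. Put $\ell_{j^*}=\ell$, and $\ell_j=2$ for $j\ne j^*$. Let $V$ be the Cartesian product of the vertex sets of $H_{\ell_1},\dots,H_{\ell_J}$, with source $(\alpha,\dots,\alpha)$ and sink $(\beta,\dots,\beta)$. We join vertices of $V$ by *links*, which are paths with new internal vertices.

- *Memory links.* For each index $r$ of $\mathcal F$, define $u_r,v_r\in V$ as follows. Their $j$th coordinates are $x_1$ and $y_1$, respectively, if $r\in F_j$, and are both $\alpha$ otherwise. They are distinct because $r$ lies in a row. Join them by two links of length 4.
- *Links of direction $j$.* Whenever two vertices differ only in coordinate $j$, where they form an edge of capacity $c$, join them by $cK_j$ links of length 2. For one such pair lying over the edge $\alpha x_1$, add $2\theta_j+1$ further links of length 2.

Here $K_1=4m+2$, and $K_{j+1}$ is one more than the total number of memory links and links of directions $1,\dots,j$. Finally, join the source and the sink by an edge $e_0$. The result is a simple graph $G$.

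**Property 7.** *Given a rational $\varepsilon>0$ and a machine $\mathcal M$, one can construct a non-bipartite simple graph that becomes bipartite when one edge is deleted, with the following properties. Let $g$ be the length of its shortest odd cycle, and apply LOWER_BOUND_2 to its IISs of constraints for $k=2$.*

(a) *$L(q)\le\varepsilon g$ whenever $\mathcal M$ is still running after $q$ instructions.*

(b) *$L(\infty)=g$ if $\mathcal M$ halts.*

**Proof.** All links have even length, so $G-e_0$ is bipartite, with $V$ in one colour class. Give $\alpha$ height 0, give $x_i$ and $y_i$ height $i$, and give the sink of $H_{\ell_j}$ height $\ell_j$. Define the height of a vertex of $V$ by summing over its coordinates. Memory links preserve the height, and the other links change it by one. Since each switch has a path of length $\ell_j$ from source to sink,
$$g=1+2\sum_j\ell_j=4J+2\ell-3.$$
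We choose $\ell$ so that $4J+1\le\varepsilon g$.

*The selected sets.* Every 2-colouring is obtained from a proper colouring of $G-e_0$ by exchanging the colours on some vertex set. Its conflict set either contains $e_0$ or is a cut of $G-e_0$. All these cuts, and $\{e_0\}$, are conflict sets.

A set of minimum weight is therefore either $\{e_0\}$, or is given by a shore $S\subseteq V$ and one least loaded edge on each link leaving $S$. Define the load of a link as the least load of its edges. A link of length $d$ that has been cut $N$ times has load $\lfloor N/d\rfloor$. The cost of a shore can thus be computed on links instead of edges.

We prove by induction that, at the start of round $h$,

- all edges outside the memory links have load $h-1$;
- all edges of the two memory links of $r$ have the load that $r$ has after $h-1$ scans.

The set $\{e_0\}$ is selected exactly once in such a round, and this does not affect the cuts. We show that the other selections form $J$ stages, where stage $j$ saturates the links of direction $j$ and examines pair $j$ of the scan.

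*Stage $j$.* At its start, the links of earlier directions are saturated, and those of directions $j,\dots,J$ are active. Call a shore *cylindrical* if it is the inverse image of a shore of $H_{\ell_j}$ under the $j$th projection.

The switches are connected. Hence a shore that is not cylindrical separates two vertices joined by links of a direction other than $j$. Its cost is infinite or at least $K_{j+1}$, which exceeds the cost of every cylindrical shore of finite cost.

Put $\nu=|V|/|V(H_{\ell_j})|$. If a cylindrical shore lies over a cut of capacity $c$ and has finite cost, this cost is between $\nu K_jc$ and $\nu K_jc+4m+1$. Since $K_j>4m+1$, a smaller capacity gives a smaller cost.

The shores over the first cuts of Property 5(a) and 5(b) cost, respectively,
$$\nu K_j(2\ell_j-2)+2\operatorname{cost}(F_j)\qquad\text{and}\qquad \nu K_j(2\ell_j-2)+2\theta_j+1,$$
where $\operatorname{cost}(F_j)$ is the cost in the scan. The first shore is thus the unique cheapest one if pair $j$ fires, and the second is the unique cheapest one otherwise.

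Every link has so far been cut an even number of times. Selecting this shore therefore changes no link load, and the same shore is selected again. After these two selections, the saturated links of direction $j$ are exactly those over the chosen cut.

The stage now follows the corresponding sequence of Property 5, selecting each shore twice. To justify this, it remains to check that each shore of the sequence has finite cost.

- If the pair does not fire, no cut of the sequence separates $x_1$ from $y_1$, so no memory link is cut.
- If the pair fires, both cuts separate $x_1$ from $y_1$. The memory links that are cut are those of the indices in $F_j$, and none of them is saturated. Each is cut four times, and its load rises by one only at the fourth selection.

In both cases, all edges of direction $j$ are raised once, and the memory loads change as in the scan. After stage $J$, the saturated links connect the source to the sink, so no cut has finite cost. This completes the induction.

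*The bound.* Until $\mathcal M$ halts, pair $j^*$ fires, and every stage uses two shores. For each $j$, take one link of direction $j$ over $\alpha x_1$ and one over $x_{\ell_j-1}\beta$. Each of the two cuts of stage $j$ contains one of these two edges of the switch. This holds in case (a) of Property 5 because one edge is straight and the other is crossed. It holds in case (b) because then $\ell_j=2$. The edges of these links, together with $e_0$, are $4J+1$ edges meeting every selected set. Property 1(c) gives (a).

After $\mathcal M$ halts, pair $j^*$ does not fire, and every round has $1+2\sum_j\ell_j=g$ selections. Properties 1(b) and 1(d) give (b). □

Consequently, for any fixed $\varepsilon>0$, no computable function $q$ of the graph satisfies $L(q)>\varepsilon L(\infty)$ on all non-bipartite graphs. Such a function would give a computable upper bound on the halting time of every machine that halts.

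It is instructive to compare cuts with spanning trees. When the conflict sets are the spanning trees of a graph, a run is a greedy tree packing. Thorup [12] proved that the ratios $n(r)/i$ then converge at an explicit polynomial rate. Arkhipov and Kolmogorov [2] give a nearly matching lower bound and discuss the extension to matroids. Property 7 shows that, for cuts, the waiting time has no computable bound at all.

## 6. Colouring with more than two colours

For $k\ge3$, any family of conflict sets can be embedded directly. We use the following consequence of a theorem of Müller [10] (see also [11]).

> Let $X$ be a finite set, and let $\mathcal C$ be a non-empty set of maps $X\to\{1,2,3\}$ that is closed under permutations of the colours. There is a finite graph, with $X$ among its vertices, whose proper 3-colourings restrict on $X$ to exactly the members of $\mathcal C$.

Such a graph can be found by exhaustive search. By adding pendant edges, we may assume that it has no isolated vertex.

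We replace each of its edges $uv$ by a new pentagon $v_1\cdots v_5$, joining $u$ to $v_1,v_2,v_3$ and $v$ to $v_4,v_5$. If $u$ and $v$ have the same colour, the pentagon cannot be coloured properly. If they have colours 1 and 2, the colouring $23213$ of $v_1,\dots,v_5$ is proper. Moreover, each colouring below has just one conflicting edge.

| Colouring | 12313 | 21213 | 32321 | 22313 | 32331 | 23211 |
|---|---|---|---|---|---|---|
| Conflicting edge | $uv_1$ | $uv_2$ | $vv_4$ | $v_1v_2$ | $v_3v_4$ | $v_4v_5$ |

The reflection exchanging $v_1$ with $v_3$ and $v_4$ with $v_5$ accounts for the four remaining edges.

Denote the resulting graph by $\Gamma(X,\mathcal C)$. Its proper colourings still restrict to $\mathcal C$, and $X$ is now a stable set. In addition, each member of $\mathcal C$ extends to a colouring in which any prescribed edge is the only conflicting one.

**Property 8.** *Let $k\ge3$, and let $\mathcal F$ be a non-empty family of non-empty subsets of $\{1,\dots,m\}$. One can construct a simple graph with edges $1,\dots,m$ and further auxiliary edges such that, for $k$ colours,*

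(a) *each auxiliary edge alone is a conflict set;*

(b) *the conflict sets without auxiliary edges are exactly the members of $\mathcal F$.*

**Proof.** First let $k=3$. Take $m$ disjoint edges, and let $X$ be the set of their ends. Let $\mathcal C$ consist of the colourings of $X$ whose set of conflicting edges belongs to $\mathcal F\cup\{\emptyset\}$. Let $G_1$ be the union of these $m$ edges and $\Gamma(X,\mathcal C)$. In $G_1$, every member of $\mathcal F$, and every single edge of $\Gamma(X,\mathcal C)$, is the set of conflicting edges of some colouring.

Now attach $\Gamma(V(G_1),\mathcal C')$, where $\mathcal C'$ consists of the colourings of $G_1$ that are not proper. The union is not 3-colourable. Delete edges of this last part, one at a time, as long as this remains true, and then discard isolated vertices.

Each surviving edge of the last part is a conflict set by itself. Every improper colouring of $G_1$ extends without new conflicts. Finally, a conflict set without auxiliary edges lies in $\mathcal F\cup\{\emptyset\}$ and is not empty. This proves (a) and (b).

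For $k>3$, join this graph completely to a clique on $k-3$ vertices, and declare all new edges auxiliary. Condition (b) is preserved, as is (a) for the old edges. Every old vertex $u$ is incident to an old auxiliary edge, and we start from a colouring in which only that edge is conflicting. Giving $u$ the colour of a clique vertex $v$ leaves only $uv$ conflicting. For two clique vertices $v,v'$, giving $v'$ the colour of $v$, and $u$ the former colour of $v'$, leaves only $vv'$ conflicting. □

**Property 9.** *For every fixed $k\ge2$, the following problem is undecidable: given a graph that is not $k$-colourable, does LOWER_BOUND_2 return, for some $q$, the minimum size of an IIS of constraints?*

**Proof.** For $k=2$, use Property 7 with $\varepsilon=1/2$.

For $k\ge3$, apply Property 8 to the instance of Section 4.1 with $p=2$, for which $t>2$. If there are $b$ auxiliary edges, a minimum IIS has $b+t$ edges. A conflict set of minimum weight is either a single auxiliary edge or a member of $\mathcal F$. Each round selects every auxiliary edge once, and its other selections are described by Property 3.

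If $\mathcal M$ does not halt, the auxiliary edges and one index from each of the two columns meet every selected set, so $L(\infty)\le b+2$. If $\mathcal M$ halts, all later rounds have $b+t$ selections, so $L(\infty)=b+t$. □

## 7. Conclusion

We have examined how far the bound of Galinier and Hertz can be improved by running it longer. For each fixed value $p\ge2$ of the bound, its worst-case guarantee is asymptotically attained at $q=3$. On particular instances a larger $q$ can raise the bound by a factor of $(1/2-o(1))\sqrt m$, which is asymptotically the largest gain possible, but no algorithm can recognize these instances. Even for the 2-colouring problem, a gain by any prescribed constant factor can be delayed beyond every computable choice of $q$.

These are worst-case results on very large instances, and they say nothing about the usual benchmarks. They concern the rule $M>m$. With $M=1+\varepsilon$, the same reweighting idea approximates $\tau^*$ within a factor $1+O(\varepsilon)$ in polynomially many calls, as in the method of Garg and Könemann [6]. The fractional relaxation is also used directly in the recent lower bounds of Fischetti [4] for infeasible mixed-integer programs.

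Our graph constructions deal only with IISs of constraints. We do not know whether Property 7 holds for IISs of variables, or for planar graphs.

## References

[1] G.P. Andrade, R. Frongillo, G. Piliouras, No-regret learning in games is Turing complete, arXiv:2202.11871, 2022.

[2] P. Arkhipov, V. Kolmogorov, Matroid base packings: improved dynamic matroid density and combinatorics of tree packings, arXiv:2511.13205, 2025.

[3] Y. Disser, M. Skutella, The simplex algorithm is NP-mighty, ACM Trans. Algorithms 15 (1) (2019), Article 5.

[4] M. Fischetti, Lower bounds for minimum-cardinality infeasible subsystems in mixed-integer linear programs, arXiv:2611.39046, 2026.

[5] P. Galinier, A. Hertz, Solution techniques for the Large Set Covering Problem, Discrete Appl. Math. 155 (2007) 312–326.

[6] N. Garg, J. Könemann, Faster and simpler algorithms for multicommodity flow and other fractional packing problems, SIAM J. Comput. 37 (2007) 630–652.

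[7] M.M. Halldórsson, J. Kratochvíl, J.A. Telle, Independent sets with domination constraints, Discrete Appl. Math. 99 (2000) 39–54.

[8] D. Hirota, When basin probabilities become noncomputable in replicator dynamics, arXiv:2612.02944, 2026.

[9] M.L. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall, Englewood Cliffs, 1967.

[10] V. Müller, On colorings of graphs without short cycles, Discrete Math. 26 (1979) 165–176.

[11] J. Nešetřil, X. Zhu, On sparse graphs with given colorings and homomorphisms, J. Combin. Theory Ser. B 90 (2004) 161–172.

[12] M. Thorup, Fully-dynamic min-cut, Combinatorica 27 (2007) 91–127.
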